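# On the Choice of Training Tasks in Microtask Crowdsourcing

Claude

*Autonomous unpublished manuscript*

## Abstract

A requester can deter careless work by giving $N$ unpaid training tasks to a worker whose solution is rejected. When tasks differ in difficulty, the deterrent depends on which tasks she gives. We study this choice for a requester who validates solutions at a fixed rate and observes only the verdicts. Each worker handles one production task and cannot evade training. The unknown worker–task difficulty matrix has rank at most $k$, and no task is more than $\kappa$ times as hard as the requester's average initial task. Let $\lambda$ be $N$ divided by the number of training tasks that would suffice if all tasks were alike. We prove a threshold at $\lambda=k$. If $\lambda<k$ and $\kappa$ is large, every selection rule can be made to collect only wrong solutions. If $\lambda>k$ and validation is exact, training workers on the tasks that earlier workers failed, with geometrically decaying weights, keeps the expected total number of wrong solutions at $O(\ln\kappa)$ for every arrival order and every horizon. As $\kappa\to\infty$, the leading constant is within a factor of two of the best possible, and it is optimal in an explicit range above the threshold. For noisy validation we find the limiting minimax error rate exactly, when $\kappa$ is superlinear but subexponential in the horizon.

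## I. Introduction

Requesters in microtask crowdsourcing can afford to pay little and to check little. Gao, Chen and Liu [1] showed that they can still obtain full effort by sending rejected workers to a training state. Training is unpaid and takes effort, so it acts as a fine. Their main theorem gives a number $N$ of training tasks that deters all shirking.

That theorem assumes one cost function for all workers and all tasks. In practice, a worker sees how hard a task is before deciding whether to attempt it. Even in the experiment of [1], where the tasks were designed to be equally hard, one participant reported avoiding the difficult ones. Such a worker weighs a hard task against a training set of ordinary tasks. If the hardest tasks are $\kappa$ times harder than ordinary ones, the training set apparently has to be $\kappa$ times longer. The requester cannot simply select hard tasks, since she does not know which they are, and they may differ from worker to worker. This leads to our question: *which tasks should be used for training, and how many are then needed?*

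The workers themselves supply the missing information. A rational worker fails a task only if it is hard for him compared with the current training set. We therefore add each rejected task to the training distribution and discount all older tasks by a common factor. This rule observes neither difficulties nor worker types.

Suppose that the difficulty matrix has rank at most $k$, as it does when difficulty is a sum over $k$ skills. Let $1/a$ be the number of training tasks that suffices when all tasks are alike, and put $\lambda=aN$. For workers who each handle one production task and cannot evade training, and for rules that observe only validation verdicts, we prove the following.

1. **The number of training tasks is governed by the rank.** With exact validation, any $N>k/a$ keeps the expected total number of wrong solutions finite, however large $\kappa$ is (Theorem 1). With $N<k/a$ and large $\kappa$, no rule does so (Theorem 2).
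2. **The rule is nearly optimal.** With exact validation, its bound is an explicit multiple of $\ln\kappa$. As $\kappa\to\infty$, no rule improves this by more than a factor of two, and in a range of $N$ just above $k/a$ no rule improves it at all to leading order (Theorem 3).
3. **The effect of noise is determined exactly.** Suppose that $\lambda>k$ and verdicts are wrong with probability $\epsilon$. When $\kappa/T\to\infty$ and $\ln\kappa=o(T)$, the minimax fraction of wrong solutions among $T$ tasks tends to
$$\frac{\epsilon k}{\epsilon k+(1-\epsilon)(\lambda-k)}.$$
Our rule attains this limit (Theorem 4).

The form of the discounting matters. Training on the last $N$ rejected tasks can fail on every task once $\kappa$ is large, already for $k=2$.

Section II reviews earlier work and Section III sets up the model. Section IV examines two basic selection rules. Section V analyzes the proposed rule, and Section VI proves the lower bounds. Section VII gives a numerical illustration and Section VIII concludes.

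## II. Related Work

The training mechanism is due to [1], where all tasks are alike and the selection problem does not arise. The choice of training and gold questions has been studied as a way to teach and screen workers. Le et al. [2] vary the distribution of training questions, Oleson et al. [3] generate gold questions from known kinds of worker error, and Singla et al. [4] select teaching examples for a model of learning. Hettiachchi et al. [5] study tasks of variable effort empirically. Building training material from past errors is thus a familiar idea. We are not aware of an earlier analysis of it as a penalty for strategic workers.

Other work calibrates incentives without a prior. Liu and Chen [6] learn a monetary bonus when effort costs are unknown. Dai, Blanchard and Jaillet [7] adapt audit probabilities in repeated allocation without money. In our setting the reward, the validation rate and the length of the penalty all stay fixed. Only the content of the penalty changes.

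Our upper bound uses ideas from optimal design. A threshold equal to the dimension appears in the Kiefer–Wolfowitz theorem [8]. Moving a weighted average toward a violating point, and measuring progress by a volume, is the method of Khachiyan [9]. Zhao and Freund [10] extend it to logarithmically homogeneous barriers. Our potential is the classical characteristic function of a cone, whose use as a barrier is due to Güler [11]. We claim no novelty for these tools. The closest online result we know is the $\ell_\infty$ coreset of Woodruff and Yasuda [12], which retains violating rows of a matrix. It reads the rows, and its size grows with the logarithm of a condition number. Our requester never sees a vector, and her training set has a size independent of $\kappa$. The lower bounds show what is best possible under these two restrictions.

## III. The Model

We use the mechanism of [1] with direct validation in the working state and a single round of training, as in the experiment reported there. We let workers and tasks differ, and we give each worker one production task.

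**Worker Model.** In slot $t=1,2,\dots$, a new worker of type $u_t\in U$ receives a new task $x_t\in X$. After seeing it, he chooses the probability $q\in[0,1]$ that his solution is correct. His cost $c_{u,x}(q)$ is convex, differentiable and increasing. The requester owns an initial stock of at least $N$ tasks from $X$, where $N\ge2$. We assume that there is a *difficulty* $\theta(u,x)>0$ with three properties.

1. We have $c'_{u,x}(1)\le L\,\theta(u,x)$, and getting through $x$ as a training task costs type $u$ at least $\theta(u,x)$.
2. The matrix $\theta$ has rank at most $k$. We identify types and tasks with vectors in $\mathbb R^k$, so that $\theta(u,x)=\langle u,x\rangle$. Coordinates may be negative, and different tasks may have the same vector.
3. If $m_1$ is the average vector of the stock, then $\langle u,x\rangle\le\kappa\langle u,m_1\rangle$ for all $u\in U$ and $x\in X$.

For example, let $c$ be a cost function as in [1] and put $c_{u,x}(q)=\theta(u,x)c(q)/c(0)$. Then the first property holds with $L=c'(1)/c(0)$. Difficulties that only lie within a constant factor of a positive matrix of rank $k$ are covered by enlarging $L$.

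**Validation.** Each solution is validated once with probability $\alpha>0$, and otherwise not at all. A validation gives the wrong answer with probability $\epsilon<1/2$. These random events are independent of each other and of the worker's choice. The *verdict* of a slot is "accepted", "rejected" or "not validated". A worker receives $r>0$ unless he is rejected. A rejected worker stays in the system with probability $\delta\in(0,1]$ and then does $N$ training tasks. As in [1], he cannot choose to leave instead.

**Selection Rules.** A training set consists of $N$ distinct tasks taken from the stock and from earlier slots. Distinctness is needed because repeating a task one has just done is no real penalty. A *selection rule* publishes, at the start of each slot, the distribution of the training set. It may depend on past verdicts and on the rule's own randomness, but it does not observe types, task vectors or the content of solutions.

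Let $w_t(y)$ be $1/N$ times the probability that task $y$ is included. Then
$$0\le w_t(y)\le 1/N,\qquad \sum_y w_t(y)=1. \tag{1}$$
Conversely, any weights satisfying (1) can be realized by systematic sampling [13]. Place half-open intervals of lengths $Nw_t(y)$ end to end on $[0,N)$, draw $\omega$ uniformly from $[0,1)$, and select the intervals containing $\omega,\omega+1,\dots,\omega+N-1$.

Write $m_t=\sum_y w_t(y)\,y$ for the mean training task. The worker knows his expected training cost $P\ge N\langle u,m_t\rangle$ and maximizes
$$r-c_{u,x}(q)-\alpha\,[\,1-\epsilon-(1-2\epsilon)q\,]\,(r+\delta P). \tag{2}$$
Define
$$a=\frac{\alpha\delta(1-2\epsilon)}{L},\qquad \lambda=aN.$$
For identical tasks and small $\alpha$, the number $1/a$ is the leading term of the bound on $N$ in [1, Theorem 1].

**Proposition 1.** *If $\langle u_t,x_t\rangle\le\lambda\langle u_t,m_t\rangle$, then $q=1$ is the worker's unique best response.*

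*Proof.* The function (2) is concave. Its derivative at $q=1$ is
$$\alpha(1-2\epsilon)(r+\delta P)-c'_{u,x}(1)>L\big(\lambda\langle u,m_t\rangle-\langle u,x\rangle\big)\ge0. \qquad\blacksquare$$

**Objective.** An adversary chooses $(u_t,x_t)$ knowing the rule, the past and the published weights. Let $W_T$ be the number of wrong solutions in the first $T\le\infty$ slots, whether detected or not. Let $W_T^*$ be the infimum over rules of the supremum of $\mathbb E W_T$ over all instances and adversaries allowed above.

**Coordinate Instances.** All our negative results use one family of instances. The types are $se_1,\dots,se_k$, where $e_j$ is a unit coordinate vector and $s=2r/L$. Tasks lie in $[1,\kappa]^k$, and all stock tasks equal $\mathbf 1=(1,\dots,1)$. The cost is $\theta(u,x)(1+Lq)$, and a training task costs exactly $\theta(u,x)$. For type $se_j$, the derivative of (2) is $Ls\,[\lambda m_{t,j}+\alpha(1-2\epsilon)/2-x_j]$. Hence
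$$q=0\ \text{ if }x_j\ge1+\lambda m_{t,j},\qquad q=1\ \text{ if }x_j\le\lambda m_{t,j}. \tag{3}$$
In particular, the task $\mathbf 1$ is always solved correctly when $\lambda\ge1$.

## IV. Basic Selection Rules

We first consider two natural rules. Both need training sets whose length grows with $\kappa$.

### A. Ignoring the Verdicts

The requester may use a fixed list, or draw tasks at random from those she has seen. By Proposition 1, drawing uniformly from the stock prevents all errors if $\lambda\ge\kappa$. This order of growth is necessary for any rule that ignores the verdicts.

**Proposition 2.** *Let $\lambda\ge1$ and $\kappa\ge4\lambda+1$. There is an instance of rank one with i.i.d. tasks on which every rule that ignores the verdicts has $\mathbb EW_T\ge T/(8\lambda)$.*

*Proof.* Take the coordinate instance with $k=1$. Let each task equal $\kappa$ with probability $1/(2\lambda)$, and $1$ otherwise. The weights are independent of the tasks, so $\mathbb Em_t\le1+(\kappa-1)/(2\lambda)$. Markov's inequality gives
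$$\Pr\{m_t>(\kappa-1)/\lambda\}\le\frac{\lambda}{\kappa-1}+\frac12\le\frac34.$$
The task $x_t$ is independent of $m_t$. Thus, with probability at least $1/(8\lambda)$, we have $x_t=\kappa\ge1+\lambda m_t$, and the solution is wrong by (3). $\blacksquare$

### B. Using the Last $N$ Rejected Tasks

The requester may instead keep a list of $N$ tasks, initially from the stock, and replace the oldest by each newly rejected task. This rule forgets too abruptly.

**Proposition 3.** *If $k\ge2$ and $\kappa\ge1+\lambda e^\lambda$, an adversary can make every solution wrong under this rule.*

*Proof.* Use a coordinate instance. Divide time into blocks of $N$ rejections, with $j$ alternating between $1$ and $2$ from block to block. In a block with index $j$, send type $se_j$ and the task $\mathbf 1+\lambda m_{t,j}e_j$. By (3), every solution is wrong.

At the start of the block, all listed tasks have $j$th coordinate $1$. Each rejection in the block replaces one of them, which multiplies $m_{t,j}$ by $1+a$. Hence $m_{t,j}\le(1+a)^N\le e^\lambda$, and all tasks sent lie in $[1,\kappa]^k$. At the end of the block, the list contains only tasks of this block. Their other coordinates equal $1$, so the argument repeats. $\blacksquare$

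## V. Shortening Training by Discounting Past Failures

We now define a rule $\mathcal R_\beta$ with one parameter $\beta\in(0,1/N]$.

> Start with uniform weights on the stock. After each rejection, multiply all weights by $1-\beta$ and give the rejected task weight $\beta$. After any other verdict, change nothing.

The weights always satisfy (1). After a rejection, the mean training task becomes
$$m_{t+1}=(1-\beta)m_t+\beta x_t. \tag{4}$$
The performance of the rule depends on
$$\Gamma(\beta)=\frac1k\ln(1-\beta+\beta\lambda)+\Big(1-\frac1k\Big)\ln(1-\beta),\qquad b(\beta)=-\ln(1-\beta).$$
The function $\Gamma$ is concave, with $\Gamma(0)=0$ and $\Gamma'(0)=\lambda/k-1$. So it takes positive values exactly when $\lambda>k$.

We measure progress by a volume of types. Let $K\subset\mathbb R^k$ be a closed convex cone with nonempty interior. For $m$ with $\langle z,m\rangle>0$ on $K\setminus\{0\}$, put
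$$\varphi(m)=\int_K e^{-\langle z,m\rangle}\,dz.$$
This integral is finite and positive, and $\varphi(cm)=c^{-k}\varphi(m)$ for $c>0$. The next proposition shows that raising the penalty for a single type reduces the whole integral.

**Proposition 4.** *If $\langle z,y\rangle\ge0$ for all $z\in K$, and $u\in K\setminus\{0\}$, then*
$$\varphi(m+y)\le\frac{\langle u,m\rangle}{\langle u,m+y\rangle}\,\varphi(m).$$

*Proof.* For $h>0$ we have $K+hu\subset K$. By translation,
$$\int_{K\setminus(K+hu)}e^{-\langle z,m\rangle}\,dz=\big(1-e^{-h\langle u,m\rangle}\big)\varphi(m).$$
The left side does not increase when $m$ is replaced by $m+y$. Therefore
$$\big(1-e^{-h\langle u,m+y\rangle}\big)\varphi(m+y)\le\big(1-e^{-h\langle u,m\rangle}\big)\varphi(m).$$
Divide by $h$ and let $h\to0$. $\blacksquare$

**Theorem 1.** *Let $0<\beta\le1/N$ with $\Gamma(\beta)>0$. For every instance, every adversary and every finite $T$, the rule $\mathcal R_\beta$ satisfies*
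$$\mathbb EW_T\le\frac{\ln\kappa+\alpha\epsilon\,b(\beta)\,T}{\alpha\,[(1-\epsilon)\Gamma(\beta)+\epsilon\,b(\beta)]}. \tag{5}$$

*Proof.* Replacing $k$ by a smaller rank only increases $\Gamma(\beta)$. We may therefore assume that the rank is exactly $k$, and that $U$ and $X$ both span $\mathbb R^k$. Let $K$ be the closed convex cone generated by $U$. It has nonempty interior, and by linearity and continuity,
$$0\le\langle z,x\rangle\le\kappa\langle z,m_1\rangle\qquad(z\in K,\ x\in X).$$
If $z\in K$ and $\langle z,m_1\rangle=0$, then $z$ is orthogonal to $X$, so $z=0$. Each $m_t$ is a convex combination of $m_1$ and tasks, with positive weight on $m_1$. Hence $\varphi(m_t)$ is defined. Moreover, $\langle z,m_t\rangle\le\kappa\langle z,m_1\rangle$ on $K$, which gives
$$\varphi(m_t)\ge\kappa^{-k}\varphi(m_1). \tag{6}$$

Consider a rejection in slot $t$, and put $\sigma=\langle u_t,x_t\rangle/\langle u_t,m_t\rangle$. Apply (4), homogeneity, and Proposition 4 with $u=u_t$ and $y=\beta x_t/(1-\beta)$. This yields
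$$\frac{\varphi(m_{t+1})}{\varphi(m_t)}\le\frac{1}{(1-\beta)^{k-1}(1-\beta+\beta\sigma)}.$$
If the rejected solution is wrong, then $\sigma>\lambda$ by Proposition 1, and $\ln\varphi$ falls by at least $k\Gamma(\beta)$. If it is correct, we still have $\sigma\ge0$, and $\ln\varphi$ rises by at most $kb(\beta)$.

Let $n$ and $f$ count the rejected wrong solutions and the rejected correct solutions in the first $T$ slots. By (6), on every sample path,
$$n\,\Gamma(\beta)\le\ln\kappa+f\,b(\beta).$$
Finally, $\mathbb En=\alpha(1-\epsilon)\mathbb EW_T$ and $\mathbb Ef=\alpha\epsilon(T-\mathbb EW_T)$. Taking expectations and rearranging gives (5). $\blacksquare$

### A. Exact Validation

For $\lambda>k$, differentiation shows that $\Gamma$ is maximized on $(0,1/N]$ at
$$\beta^*=\min\Big\{\frac1N,\ \beta_0\Big\},\qquad\text{where }\ \beta_0=\frac{\lambda-k}{k(\lambda-1)}.$$
Write $\Gamma^*=\Gamma(\beta^*)>0$.

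**Corollary 1.** *Let $\epsilon=0$. If $N>k/a$, then $\mathcal R_{\beta^*}$ satisfies*
$$\mathbb EW_\infty\le\frac{\ln\kappa}{\alpha\Gamma^*}.$$
*If $N\ge1+2k/\ln(1+a)$, then $\mathcal R_{1/N}$ satisfies*
$$\mathbb EW_\infty\le\frac{2k\ln\kappa}{\alpha\ln(1+a)}.$$

*Proof.* Let $T\to\infty$ in (5). For the second claim, note that
$$k\,\Gamma(1/N)=\ln\Big(1+\frac{aN}{N-1}\Big)-k\ln\frac N{N-1}\ge\ln(1+a)-\frac k{N-1}\ge\frac12\ln(1+a). \qquad\blacksquare$$

Neither rule needs to know $\kappa$, and $\mathcal R_{1/N}$ uses no parameter other than $N$. The reward $r$ may be arbitrarily small, as in [1].

### B. Noisy Validation

When $\epsilon>0$, false rejections dilute the training distribution with easy tasks. As $\beta\to0$, we have $b(\beta)\sim\beta$ and $\Gamma(\beta)\sim(\lambda/k-1)\beta$. The coefficient of $T$ in (5) therefore tends to
$$e^*=\frac{\epsilon k}{\epsilon k+(1-\epsilon)(\lambda-k)}.$$

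**Corollary 2.** *Fix $\epsilon>0$ and the other parameters, with $\lambda>k$. Let $T\to\infty$ with $\kappa\ge2$ and $\ln\kappa=o(T)$. For $\beta=\sqrt{(\ln\kappa)/T}$, the rule $\mathcal R_\beta$ satisfies $\mathbb EW_T/T\le e^*+o(1)$.*

*Proof.* For large $T$ we have $\beta\le1/N$ and $\Gamma(\beta)>0$. After division by $T$, the term of (5) that contains $\ln\kappa$ is $O\big(\ln\kappa/(\beta T)\big)=O(\beta)$. $\blacksquare$

## VI. Lower Bounds for All Selection Rules

The results of this section allow any rule of Section III, including rules that use accepted or unvalidated tasks.

### A. Below the Threshold

**Theorem 2.** *Let $\lambda<k$ and $\kappa\ge1+\lambda k/(k-\lambda)$. Then $W_T^*=T$. Moreover, there is an instance with i.i.d. types and i.i.d. tasks, independent of each other, on which every rule has $\mathbb EW_T\ge T/k^2$.*

*Proof.* Use a coordinate instance, and send only tasks of the form $x^{(j)}=\mathbf 1+(\kappa-1)e_j$. Then $\sum_j(m_{t,j}-1)\le\kappa-1$. So in each slot some $j$ satisfies $m_{t,j}\le1+(\kappa-1)/k$. The assumption on $\kappa$ gives $1+\lambda m_{t,j}\le\kappa$, and by (3) type $se_j$ fails $x^{(j)}$. The adversary can send this pair in every slot. If instead the type and the task are independent and uniform, this pair arrives with probability $1/k^2$. $\blacksquare$

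### B. A Randomized Adversary

For the rest of this section let $\lambda>k$, and fix $\rho\in(0,1)$. In each slot, draw independently a Bernoulli variable $I_t$ of mean $\rho$ and a uniform index $J_t\in\{1,\dots,k\}$. In the coordinate instance, send type $se_{J_t}$ and the task
$$x_t=\mathbf 1+I_t\,\lambda\,m_{t,J_t}\,e_{J_t}.$$
We call this the *free process*, since it ignores the bound $\kappa$. An *overflow* in coordinate $j$ occurs in slot $t$ if $1+\lambda m_{t,j}>\kappa$. The actual adversary follows the free process until the first overflow, and from that slot on sends only $\mathbf 1$.

In the free process, (3) shows that the solution in slot $t$ is wrong exactly when $I_t=1$. Hence the triples consisting of $I_t$, $J_t$ and the verdict are i.i.d., and the indices $J_t$ are independent of the verdicts.

Let $\mathcal G$ be the $\sigma$-field generated by all verdicts and the rule's randomness. The weights are $\mathcal G$-measurable. Given $\mathcal G$, the pairs $(I_t,J_t)$ are independent across slots, and $m_t$ depends only on pairs before slot $t$. Fix $j$ and write
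$$\mu_t=\mathbb E[m_{t,j}\mid\mathcal G],\qquad y_t=\mathbb E[x_{t,j}\mid\mathcal G],\qquad g_t=\Pr\{I_t=1,\ J_t=j\mid\mathcal G\}.$$
Then
$$y_t=1+\lambda g_t\mu_t, \tag{7}$$
and $\mu_t$ is an average, with weights satisfying (1), of the earlier $y$'s and of $1$'s from the stock. These relations remain valid if we change the conditional laws of the $J_t$ while keeping the slots conditionally independent.

### C. Exact Validation

Let $D(v\|p)=v\ln\frac vp+(1-v)\ln\frac{1-v}{1-p}$, with $D(1\|1)=0$.

**Theorem 3.** *Let $\epsilon=0$ and $\lambda>k$. As $\kappa\to\infty$ with the other parameters fixed,*
$$\Big(\frac12-o(1)\Big)\frac{\ln\kappa}{\alpha\Gamma^*}\le W_\infty^*\le\frac{\ln\kappa}{\alpha\Gamma^*}.$$
*If $\beta_0\le1/N$, then*
$$W_\infty^*=(1+o(1))\,\frac{\ln\kappa}{\alpha\,D(1/k\,\|\,1/\lambda)},$$
*and $\mathcal R_{\beta^*}$ attains this value.*

*Proof.* The upper bound is Corollary 1. For the lower bound, we show that a coordinate grows slowly when its index is made rarer, and then change the measure back.

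*Step 1: growth under a tilted measure.* Choose $p\in(0,1/k]$, with $p=1$ if $k=1$. Choose $z>1$ such that
$$A:=\frac{p\lambda}N\sum_{l=1}^Nz^{-l}<1. \tag{8}$$
Put $\rho=(1-A)/(2\lambda)$ and $C=2/(1-A)$. Fix $n$, and let $\tau$ be the slot of the $n$th rejection in the free process. Then $\mathbb E\tau=n/(\alpha\rho)$. For $i\le n$, let phase $i$ consist of the slots after the $(i-1)$th rejection, up to and including the $i$th.

Define a measure $Q_j$ by changing only the indices in the first $n$ rejected slots. Given $\mathcal G$, these indices are independent. Each equals $j$ with probability $p$, and its other values are equally likely. Under $Q_j$, we have $g_t=p$ in these slots and $g_t\le\rho$ in all other slots up to $\tau$.

We claim that, under $Q_j$,
$$\mu_t\le Cz^i\qquad\text{for every slot }t\text{ of phase }i\le n. \tag{9}$$
We use induction on $t$. By (7), the task rejected at the end of phase $i'<i$ has $y\le1+p\lambda Cz^{i'}$. Every other available task has $y\le1+\rho\lambda Cz^i$. Since no weight exceeds $1/N$, the weighted sum of $z^{i'}$ over rejected tasks is at most $N^{-1}\sum_{l=1}^Nz^{i-l}$. Therefore
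$$\mu_t\le1+(\rho\lambda+A)Cz^i=1+Cz^i-z^i\le Cz^i,$$
which proves (9).

Let $B_j$ be the event of an overflow in coordinate $j$ by slot $\tau$. The variable $\tau$ is $\mathcal G$-measurable and has the same law under $Q_j$. Conditional Markov and union bounds give
$$Q_j(B_j)\le\frac n{\alpha\rho}\cdot\frac{1+\lambda Cz^n}\kappa. \tag{10}$$

*Step 2: return to the original measure.* Put $D=D(1/k\,\|\,p)$ and fix $\eta>0$. Under the original measure, its log-likelihood ratio with respect to $Q_j$ is a sum of $n$ bounded i.i.d. variables of mean $D$. By the law of large numbers,
$$\Pr(B_j)\le o(1)+e^{n(D+\eta)}Q_j(B_j)\qquad(n\to\infty).$$
Take $n=\lfloor\ln\kappa/(D+\ln z+2\eta)\rfloor$. By (10), the last term is $O(ne^{-n\eta})$. These estimates do not depend on the rule.

A union bound over $j$ shows that the actual adversary causes at least $n$ rejections with probability $1-o(1)$. The expected number of rejections is $\alpha\mathbb EW_\infty$. Letting $\eta\to0$, we obtain
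$$\liminf_{\kappa\to\infty}\frac{\alpha W_\infty^*}{\ln\kappa}\ge\frac1{D(1/k\,\|\,p)+\ln z}. \tag{11}$$

*Step 3: choice of $p$ and $z$.* With $\beta=\beta^*$, set
$$p=\frac{1-\beta}{k(1-\beta)+(k-1)\beta\lambda},\qquad h=\beta(p\lambda-1).$$
Then $p\le1/k$, and $p=1$ if $k=1$. The inequality $p\lambda\ge1$ is equivalent to $\beta\le\beta_0$. Thus $h\ge0$, with equality exactly when $\beta=\beta_0$. Direct substitution gives
$$\frac1k=p\,\frac{1-\beta+\beta\lambda}{1+h},\qquad 1-\frac1k=(1-p)\,\frac{1-\beta}{1+h},$$
and hence
$$D(1/k\,\|\,p)=\Gamma^*-\ln(1+h). \tag{12}$$

Suppose first that $\beta_0\le1/N$. Then $h=0$ and $p=1/\lambda$, so (8) holds for every $z>1$. Letting $z\downarrow1$ in (11) and using (12) proves the exact asymptotic formula.

Otherwise $\beta=1/N$, $h>0$ and $p\lambda=1+Nh$. Put $z_0=(1+h)^2$. We have $z_0-1\ge2h$ and
$$z_0^{-N}\ge e^{-2Nh}\ge\frac{1-Nh}{1+Nh}.$$
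Consequently,
$$\frac{p\lambda}N\sum_{l=1}^Nz_0^{-l}=\frac{(1+Nh)(1-z_0^{-N})}{N(z_0-1)}\le1,$$
and (8) holds for every $z>z_0$. Since $D\ge0$, equation (12) gives
$$D+\ln z_0=\Gamma^*+\ln(1+h)\le2\Gamma^*.$$
Letting $z\downarrow z_0$ in (11) completes the proof. $\blacksquare$

### D. Noisy Validation

**Theorem 4.** *Fix $0<\epsilon<1/2$ and the other parameters, with $\lambda>k$. If $T\to\infty$, $\kappa/T\to\infty$ and $\ln\kappa=o(T)$, then $W_T^*/T\to e^*$.*

*Proof.* The upper bound is Corollary 2. For the lower bound, run the adversary of Section VI-B with any $0<\rho<e^*$. In the free process, the probability that $I_t=1$ given a rejection is
$$g=\frac{\rho(1-\epsilon)}{\rho(1-\epsilon)+(1-\rho)\epsilon}.$$
The inequality $\rho<e^*$ is equivalent to $g<k/\lambda$. Given either of the other verdicts, the probability that $I_t=1$ is at most $\rho$, and $\rho\le g$. Thus $g_t\le g/k$ in every slot.

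Put $C=(1-g\lambda/k)^{-1}$. Induction in (7) gives $\mu_t\le C$ and $y_t\le C$ for all $t$ and every coordinate. By Markov's inequality, the probability of an overflow within $T$ slots is at most $kT(1+\lambda C)/\kappa=o(1)$. If there is no overflow, then $W_T=\sum_{t\le T}I_t$. Hence $\mathbb EW_T\ge(\rho-o(1))T$, uniformly over rules. Let $\rho\uparrow e^*$. $\blacksquare$

The proof explains the value $e^*$. It is the error rate at which a fraction $k/\lambda$ of the rejected solutions are really wrong. At any lower rate, the rejected tasks are too diluted to deter all $k$ kinds of worker.

## VII. Numerical Illustration

We evaluate the bounds at $\alpha=0.3$, $N=15$ and $\epsilon=0$, the values used in the experiment of [1]. We take $\delta=L=1$ and $\kappa=1000$, so that $\lambda=4.5$. The entries below are computed from Corollary 1 and Theorem 2.

| Rank $k$ | $\beta^*$ | Expected wrong solutions over an infinite horizon |
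|---|---|---|
| 1 | $1/15$ | at most 110 |
| 2 | $1/15$ | at most 328 |
| 3 | $1/15$ | at most 963 |
| 4 | $1/28$ | at most 10,700 |
| 5 | none | every solution can be wrong, under any rule |

With these parameters, a rule that ignores the verdicts can have an error rate of at least $1/36$ forever. By Proposition 2, it needs more than 800 training tasks to avoid a positive error rate. The list of the last 15 rejected tasks can fail on every task when $k\ge2$.

## VIII. Conclusions

We studied which tasks a requester should use when training serves as a penalty and she observes only validation verdicts. Rules that ignore the verdicts need training sets proportional in length to the spread of difficulties. With exact validation, discounting past failures replaces this spread by the rank of the difficulty matrix, at the price of logarithmically many errors. The threshold $N=k/a$ is sharp, and we determined the limiting minimax error rate under noise when the spread is superlinear and subexponential in the horizon.

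We have not settled the boundary case $\lambda=k$, or the factor of two in Theorem 3 when $\beta_0>1/N$. Our workers also handle one production task each and cannot evade training. Long-lived workers could try to influence their own future training sets, and their equilibrium behavior remains open.
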